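\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{On the station-by-station ergodicity condition for networks of constant retrial rate queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
{\bf Abstract.} A Markovian bufferless single-server queue with arrival rate $\lambda$, service rate $\mu$ and constant retrial rate $r$ is ergodic exactly when $\mu r>\lambda(\lambda+r)$. We ask whether this inequality, checked at each station with the arrival rates given by the traffic equations, makes an open network of such queues ergodic. It does not. For all $\mu$ and $r$ there is a transient acyclic network of stations with these rates that satisfies it everywhere. If the stations may differ, four stations and routes of length three are enough. The condition does give exponential ergodicity when routes have length at most two, when the network is symmetric, and, in every network, after a suitable \emph{decrease} of the retrial rates. It is not necessary, even for two stations.

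\smallskip
{\bf Key words}: retrial network; constant retrial rate; null ergodicity; exponential ergodicity; coalescing random walks
}

\section{Introduction}

We study open networks built from the following queue $\Sigma$. It has one exponential server of rate $\mu$ and no waiting room. A customer who meets a busy server goes to an orbit of unlimited size. A nonempty orbit sends one customer to the server at rate $r$, whatever its size, and the attempt succeeds if the server is idle. For Poisson input of rate $\lambda$, Zeifman, Satin, Morozov, Nekrasova and Gorshenin \cite{ZSMNG}, who write $\mu_0$ for $r$, proved that $\Sigma$ is exponentially ergodic if
\begin{equation}\label{one}
\mu r>\lambda(\lambda+r),
\end{equation}
and null ergodic, at an exponential rate, under the opposite strict inequality.

Now connect several such stations, each with its own orbit, by Markov routing. No customer is lost, so the nominal arrival rates $\lambda_i$ solve the usual traffic equations. A Jackson network is ergodic exactly when each station would be ergodic with Poisson input of its nominal rate \cite{J57,GM84}. The corresponding condition here is
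\begin{equation}\label{J}
\mu_i r_i>\lambda_i(\lambda_i+r_i)\qquad\mbox{for all } i.
\end{equation}
Does (\ref{J}) make the network ergodic? We show that the answer is yes if no route visits more than two stations, and no in general, already for routes of three stations. In the counterexamples a stream is split, its two parts are delayed by different amounts, and they are merged again. The merged stream has more close pairs of customers than a Poisson stream, and it overloads a nearly critical orbit. We also show that instability under (\ref{J}) can always be removed by slowing down the orbits.

The constant retrial rate model goes back to Fayolle \cite{F86}. Avrachenkov and Morozov \cite{AM14} gave a stability condition for one station with renewal input, and \cite{AMN21} treats two orbits that share a server. Avrachenkov and Yechiali \cite{AY08,AY10} studied retrial networks motivated by TCP, in particular tandems with a common orbit. Phung-Duc \cite{PD12} solved a tandem whose second server loses blocked customers. The absence of product forms in networks with retrials is discussed in \cite{AE05}. We know of no earlier work that decides whether (\ref{J}) is sufficient. The classical networks that are unstable at nominal loads below one \cite{RS92,B94} have several customer classes and cycles of stations. Our examples have neither.

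Section 2 defines the network. Section 3 provides a comparison with saturated orbits and a light-traffic expansion. The counterexamples are constructed in Section 4 (Theorem \ref{t1}), and the positive results are in Section 5 (Theorems \ref{t2}--\ref{t4}). Each statement is placed after the argument that proves it.

\section{Description of the model}

There are $d$ stations. Station $i$ has an external Poisson input of rate $\gamma_i\ge0$, a service rate $\mu_i>0$ and a retrial rate $r_i>0$. A customer served at $i$ goes to $j$ with probability $p_{ij}$, where $p_{ii}=0$, and leaves with probability $p_{i0}=1-\sum_{j\ge1}p_{ij}$. The matrix $P=(p_{ij})_{i,j\ge1}$ has spectral radius less than one. We put $(g_{ij})=(I-P)^{-1}$ and assume that all $\lambda_j=\sum_i\gamma_ig_{ij}$ are positive. The length of a route is the number of stations on it.

A state is $x=(\nu_i,N_i)_{i\le d}$, where $\nu_i\in\{0,1\}$ indicates a busy server and $N_i\ge0$ is the orbit size. Let $Q_i=\nu_i+N_i$ and $|x|=\sum_iQ_i$. The process $X(t)$, with generator $G$, is driven by independent Poisson clocks.
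\begin{itemize}
\item The arrival clock of $i$, of rate $\gamma_i$, maps $(\nu_i,N_i)$ to $(1,N_i+\nu_i)$.
\item The retrial clock of $i$, of rate $r_i$, maps $(0,n)$ to $(1,n-1)$ if $n\ge1$, and otherwise does nothing.
\item The service clock $(i,j)$, of rate $\mu_ip_{ij}$, acts only if $\nu_i=1$. It sets $\nu_i=0$ and, if $j\ne0$, applies the arrival map at $j$.
\end{itemize}
Each of these maps preserves the coordinatewise order of states.

The chain is irreducible. The empty state can be reached from everywhere. Conversely, when all servers are idle, we can add one to $N_i$ by sending two customers to $i$ and letting the first leave the network. Once the orbits are filled, the required servers are occupied in order of decreasing distance from the entry stations.

The function $W_j=\sum_iQ_ig_{ij}$ satisfies
\begin{equation}\label{W}
GW_j=\lambda_j-\mu_j\nu_j .
\end{equation}
It has bounded jumps, so (by truncation) $\mu_j\Pb(\nu_j=1)=\lambda_j$ under any stationary distribution.

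We also need the stationary distribution $\vpi$ of a single station under (\ref{one}). Put $\varrho=\lambda(\lambda+r)/(\mu r)$. The balance equations give
\begin{equation}\label{law}
\vpi(1,n)=\frac{\lambda}{\mu}(1-\varrho)\varrho^n,\qquad \Pb(Q=n)=(1-\varrho)\varrho^n .
\end{equation}
Let $S$ be the matrix of departure rates, so that $Sf(1,n)=\mu f(0,n)$ and $Sf(0,n)=0$. By (\ref{law}), for bounded $f$,
\begin{equation}\label{palm}
\vpi Sf=\lambda\sum_{n\ge0}\Pb(Q=n)f(0,n)
=\lambda\,\vpi f+\lambda\sum_{n\ge0}\vpi(1,n)\big[f(0,n+1)-f(1,n)\big].
\end{equation}

\section{Auxiliary notions}

Below, $C$ and $\alpha$ are positive constants that may change from line to line. An irreducible chain is \emph{null ergodic} if the probability of each state tends to zero, that is, if it is not positive recurrent. We call $X$ \emph{exponentially null ergodic} if
\begin{equation}\label{null}
\Pb_x(|X(t)|\le n)\le e^{C(n+1)-\alpha t}\qquad\mbox{for all } x,\ n,\ t .
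\end{equation}
This implies transience. A chain is \emph{exponentially ergodic} if its distribution at time $t$, started from $x$, is within $C(x)e^{-\alpha t}$ of a stationary distribution $\vpi$ in the $l_1$-norm.

We use the following standard facts \cite{A91,DMT95} about irreducible countable chains with bounded rates and finitely many transitions from each state. Exponential ergodicity is equivalent to each of these conditions:
\begin{itemize}
\item[(i)] the hitting time $\tau$ of a fixed state satisfies $\E_xe^{\alpha\tau}<\infty$ for some $\alpha>0$ and all $x$;
\item[(ii)] some function $V\ge1$ satisfies $GV\le-\alpha V$ outside a finite set.
\end{itemize}
Under (ii), $\vpi V<\infty$, and $e^{tG}$ converges exponentially fast to the projection $\Pi f=(\vpi f)\one$ in the operator norm associated with $\|f\|_V=\sup|f|/V$.

For an exponentially ergodic network we take $V(x)=(\E_xe^{\alpha\tau})^{1/2}$, where $\tau$ is the emptying time. Then $V^2$ satisfies (ii), and so does $V$ by concavity. In particular $\vpi V^2<\infty$. Emptying takes at least $|x|$ jumps, so $V(x)\ge e^{\alpha|x|}$ for some $\alpha>0$. By (ii), $V(x')\le CV(x)$ for every transition $x\to x'$. Hence $G$ and
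$$
D=\int_0^\infty(e^{tG}-\Pi)\,dt
$$
are bounded in the $V$-norm, and
$$
DG=GD=\Pi-I,\qquad \vpi D=0,\qquad D\one=0,\qquad D^2=\int_0^\infty t(e^{tG}-\Pi)\,dt .
$$

\subsection{Saturated orbits}

We compare $X$ with a network in which some orbits never run out. For one station this is the auxiliary system of \cite{AM14}. Dummy customers are also a familiar device in random access models \cite{RE88}.

Let $F$ be a set of stations, possibly empty, that receives no customers from the other stations. Assume that the subnetwork $X_F$ is exponentially ergodic, with function $V_F$ as above ($V_F=1$ if $F$ is empty). Define a process $\bar X$, with generator $\bar G$, by one change: for $i\notin F$ the retrial clock also maps $(0,0)$ to $(1,0)$. The new map is monotone and dominates the old one. So $X(t)\le\bar X(t)$ if both processes use the same clocks and initial state.

Forgetting the orbits outside $F$ turns $\bar X$ into an irreducible Markov chain $Y$. It is exponentially ergodic, since $V_F$ satisfies (ii) for it. Let $m_j$ be the stationary probability that server $j$ is busy in $Y$, and put
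\begin{equation}\label{Delta}
a_i=\gamma_i+\sum_j\mu_jm_jp_{ji},\qquad \Delta_i=a_i-\mu_im_i .
\end{equation}
The function $\phi_j(x)=\mu_j\int_0^\infty(\E_x\bar\nu_j(t)-m_j)\,dt$ depends only on the state of $Y$, and $\bar G\phi_j=\mu_j(m_j-\nu_j)$. We first bound its increments. We have
$$
\bar GW_j=\lambda_j-\mu_j\nu_j+\sum_{i\notin F}r_ig_{ij}1_{\{Q_i=0\}},
$$
and the last sum is nonincreasing in the state. Thus two ordered copies started from $x\le x'$ satisfy
$$
0\le\E\big[W_j(\bar X'(t))-W_j(\bar X(t))\big]\le W_j(x')-W_j(x)-\mu_j\int_0^t\E\big[\bar\nu_j'(s)-\bar\nu_j(s)\big]ds .
$$
Letting $t\to\infty$ gives
\begin{equation}\label{lip}
0\le\phi_j(x')-\phi_j(x)\le W_j(x')-W_j(x)\qquad(x\le x').
\end{equation}
Comparing two states with their minimum, we see that $\phi_j$ has bounded jumps. Also $|\phi_j(x)|\le C(1+|x_F|)$.

Suppose that $\Delta_i<0$ for all $i\notin F$. The function $\Phi_i=Q_i+\sum_jp_{ji}\phi_j-\phi_i$ has bounded jumps, and $\bar G\Phi_i=\Delta_i+r_i1_{\{Q_i=0\}}$. On $\{Q_i=0\}$ it is at most $C(1+|x_F|)$. So for small $\theta>0$,
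$$
\bar Ge^{\theta\Phi_i}\le\big(\theta\Delta_i+C\theta^2+\theta r_i1_{\{Q_i=0\}}\big)e^{\theta\Phi_i}\le-\alpha e^{\theta\Phi_i}+CV_F^{1/2}.
$$
The function $V=V_F+\sum_{i\notin F}e^{\theta\Phi_i}$ therefore satisfies $\bar GV\le-\alpha V+C$, and it has finite sublevel sets. Hence $\bar X$ is exponentially ergodic. So is $X$, by (i), because it empties no later than $\bar X$.

Suppose instead that $\mu_im_i<\lambda_i$ for some $i\notin F$. The process $\Psi(t)=W_i(X(t))-\phi_i(\bar X(t))$ has bounded jumps and drift
$$
\lambda_i-\mu_i\nu_i+\mu_i(\bar\nu_i-m_i)\ge\lambda_i-\mu_im_i>0 .
$$
So $\E e^{-\theta\Psi(t)}\le e^{-\theta\Psi(0)-\alpha t}$ for small $\theta>0$. By (\ref{lip}), $\Psi(0)\ge-\phi_i(0)$, while $\Psi(t)\le C(1+|X(t)|)$. Markov's inequality gives (\ref{null}).

Finally, suppose that $X$ is positive recurrent, and let $i\notin F$. The pair $(X,Y)$ is then tight, so it has a stationary distribution with $\nu\le\bar\nu$. The event that $X$ is empty and $\bar\nu_i=1$ can be reached from every state, so it has positive probability. Hence $\lambda_i/\mu_i=\Pb(\nu_i=1)<m_i$. We have proved:

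\begin{lemma}\label{l1}
Let $F$ receive no customers from the other stations, and let $X_F$ be exponentially ergodic (or $F$ empty). If $\Delta_i<0$ for all $i\notin F$, then $X$ is exponentially ergodic. If $\mu_im_i\le\lambda_i$ for some $i\notin F$, then $X$ is null ergodic, and exponentially so if the inequality is strict.
\end{lemma}

The two cases are complementary when the stations outside $F$ receive routed customers only from $F$, because then $a_i=\lambda_i$. In that situation let $A_i(t)$ be the number of customers sent to $i$ by the stationary process $X_F$ during a time $t$. Look back to the last ring of an arrival, retrial or service clock of station $i$. Its server is idle in $Y$ exactly when this was a service clock and no routed customer has come since. Therefore
\begin{equation}\label{void}
1-m_i=\mu_i\int_0^\infty e^{-(\gamma_i+\mu_i+r_i)t}\,\Pb(A_i(t)=0)\,dt .
\end{equation}
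In particular $m_i\ge r_i/(\mu_i+r_i)$. Call station $i$ \emph{light} if $\lambda_i(1/\mu_i+1/r_i)<1$. A light station satisfies the inequality in (\ref{J}), and in the present situation it has $\Delta_i<0$. By induction, \emph{attaching an acyclic system of light stations downstream of an exponentially ergodic network preserves exponential ergodicity}.

\subsection{Light traffic}

We need a second-order light-traffic expansion in the manner of Reiman and Simon \cite{RS89}, for an input that is not Poisson.

Take an exponentially ergodic network, the \emph{source}, with generator $G$ and stationary distribution $\vpi$. Its departures are divided into finitely many streams, and the matrix $J_a$ contains the rates of the transitions that make up stream $a$. Each customer of stream $a$ is injected into a \emph{receiver} with probability $\eps\theta_a$.

The receiver is a fixed acyclic network with no other input. It may be followed by a counter $K$, which increases by one when a customer reaches it and is reset to zero at a fixed positive rate. The place of injection may be random and may be the counter itself. An injection from stream $a$ acts on the receiver by a stochastic matrix $R_a$. If $G_0$ is the generator of the receiver without injections, the joint generator is
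$$
G+G_0+\eps M,\qquad M=\sum_a\theta_aJ_a\otimes(R_a-I).
$$
For small $\eps$ the stations of the receiver are light, so there is a stationary regime. We write $\Pb_\eps$ and $\E_\eps$ for it.

Let $T$ be the number of customers in the receiver, plus $K$. From any state with $T\ge1$, a bounded number of suitable rings decreases $T$. So the mean time until $T$ changes is at most $C$. For $k\ge1$, $\Pb_\eps(T=k)$ is thus at most $C$ times the rate of entries into level $k$. The variable $T$ increases only by one and at rate at most $C\eps$, and the rate of entries from above is at most the rate of steps from $k$ to $k+1$. Hence $\Pb_\eps(T=k)\le C\eps\,\Pb_\eps(k-1\le T\le k)$, and for small $\eps$
\begin{equation}\label{tail}
\Pb_\eps(T=k)\le(C\eps)^k .
\end{equation}

If $|\psi|\le CT^n$ with $n\ge1$, put $U\psi=\int_0^\infty e^{t(G+G_0)}\psi\,dt$. Without injections $T$ does not increase and reaches zero in mean time at most $CT$. So $|U\psi|\le CT^{n+1}$ and $(G+G_0)U\psi=-\psi$. By stationarity and (\ref{tail}),
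\begin{equation}\label{iter}
\E_\eps\psi=\eps\,\E_\eps MU\psi .
\end{equation}

Let $f$ be a function of the state of the receiver, with $0\le f\le T$, that vanishes in all states which one customer injected into the empty receiver can produce. Then $Uf$ vanishes in these states too, so $MUf=0$ on $\{T=0\}$. We may therefore apply (\ref{iter}) twice, and $\E_\eps f=\eps^2\,\E_\eps MUMUf$. By (\ref{tail}), the last expectation converges to the $\vpi$-average of $MUMUf$ at the empty receiver $0$. This average is
$$
\sum_{a,b}\theta_a\theta_b\int_0^\infty(\vpi J_ae^{tG}J_b\one)\,(R_ae^{tG_0}R_bUf)(0)\,dt ,
$$
because the terms with fewer than two injections vanish. This gives the following.

\begin{lemma}\label{l2}
Let $f$ be as above. Let $\chi_{ab}(t)$ be the expected time integral of $f$ when the empty receiver gets just two customers, one from stream $a$ at time $0$ and one from stream $b$ at time $t$. Then
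$$
\lim_{\eps\to0}\eps^{-2}\E_\eps f=\sum_{a,b}\theta_a\theta_b\int_0^\infty(\vpi J_ae^{tG}J_b\one)\,\chi_{ab}(t)\,dt .
$$
\end{lemma}

\section{Null ergodicity}

The counterexamples have three parts: a source of two stations that emits two correlated streams, a delay for each stream, and a nearly critical station where the streams meet.

\subsection{The two streams}

Station 1 has Poisson input of rate $\ell=\ell_1+\ell_2$, where $\ell_1,\ell_2>0$. A served customer goes to station 2 with probability $q=\ell_2/\ell$. The other departures from station 1 form stream 1, and the departures from station 2 form stream 2. Stream $a$ thus has rate $\ell_a$. We assume that station 1 satisfies (\ref{one}) and that station 2 is light. This source is then exponentially ergodic.

Define the covariance densities
$$
c_{ab}(t)=\vpi J_ae^{tG}J_b\one-\ell_a\ell_b,\qquad c_{ab}(-t)=c_{ba}(t)\qquad(t>0).
$$
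They decay exponentially. We claim that
\begin{equation}\label{mom}
\int_{\mathbb R}c_{ab}(t)\,dt=0,\qquad
\kappa:=\int_{\mathbb R}t\,c_{12}(t)\,dt=\ell_1\,\partial_1\E N_2 ,
\end{equation}
where $\partial_a=\partial/\partial\ell_a$ and the expectation is stationary. The quantity $\kappa$ is an analogue of the geometric term in the counting statistics of slowly driven systems \cite{SN07}, which suggested the construction.

Put $z_1=(1-q)Q_1$ and $z_2=qQ_1+Q_2$. Then $Gz_b=\ell_b-J_b\one$, so $DJ_b\one=z_b-\vpi z_b$. Hence
\begin{equation}\label{half}
\int_0^\infty c_{ab}\,dt=\vpi J_az_b-\ell_a\vpi z_b,\qquad
\int_0^\infty t\,c_{ab}\,dt=\vpi J_aDz_b .
\end{equation}
For $y=(y_1,y_2)$ near $(1,1)$, let $H_y=((1-q)y_1+qy_2)^{Q_1}y_2^{Q_2}$. Its derivative in $y_a$ at $(1,1)$ is $z_a$. Let $G^y$ be the generator of the source with $\ell_a$ replaced by $\ell_ay_a$. Comparing the rates of each transition shows that, for every function $f$,
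\begin{equation}\label{conj}
\Big(G+\sum_a(y_a-1)J_a\Big)(H_yf)=H_y\Big(G^y+\sum_a\ell_a(y_a-1)\Big)f .
\end{equation}
Take $f=\one$ and integrate against $\vpi$, which has an exponential moment. We get
$$
\sum_a(y_a-1)\,(\vpi J_aH_y-\ell_a\vpi H_y)=0 .
$$
The terms of second order in $y-(1,1)$, together with (\ref{half}), give the first identity in (\ref{mom}).

Next, $G$ depends smoothly on $(\ell_1,\ell_2)$ in the $V$-norm, so (ii) holds with the same $V$ for nearby parameters. The corresponding $G'$ and $\vpi'$ satisfy $\vpi'-\vpi=\vpi'(G'-G)D$. It follows that $\vpi$ is differentiable as a functional on $\{\|f\|_V<\infty\}$, with $\partial_a\vpi=\vpi(\partial_aG)D$. Differentiating (\ref{conj}) in $y_a$ at $(1,1)$ gives
$$
J_af+G(z_af)=z_aGf+\ell_a(\partial_aG)f+\ell_af .
$$
Take $f=Dz_b$ and integrate against $\vpi$. Here $\vpi f=0$ and $Gf=\vpi z_b-z_b$. Also $\vpi G(z_af)=0$, because $|z_af|\le CV^2$. Thus
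$$
\vpi J_aDz_b=\ell_a(\partial_a\vpi)z_b-\mathrm{Cov}(z_a,z_b).
$$
The covariance is symmetric in $a$ and $b$, so (\ref{half}) yields
$$
\kappa=\ell_1q\,\partial_1\E Q_1+\ell_1\partial_1\E Q_2-\ell_2(1-q)\,\partial_2\E Q_1 .
$$
The first and last terms cancel, since $\E Q_1$ depends only on $\ell_1+\ell_2$ and $\ell_1q=\ell_2(1-q)$. Finally $\E Q_2=\ell_2/\mu_2+\E N_2$, and (\ref{mom}) is proved.

\subsection{Sources with $\kappa\ne0$}

Apply Lemma \ref{l2} with station 1 as the source, station 2 as the receiver, $\eps=q$ and $f=N_2$. The second of two customers finds the server busy with probability $e^{-\mu_2t}$, and then spends a mean time $1/\mu_2+1/r_2$ in the orbit. So, as $\ell_2\to0$ with $\ell$ fixed,
\begin{equation}\label{EN}
\E N_2=\ell_2^2\Big(\frac1{\mu_2}+\frac1{r_2}\Big)h(\ell,\mu_2)+o(\ell_2^2),\qquad
h(\ell,s)=\ell^{-2}\,\vpi S(s-G)^{-1}S\one .
\end{equation}
In the definition of $h$ and in its computation, $\vpi$, $G$ and $S$ refer to station 1 alone. We write $\mu,r$ for $\mu_1,r_1$, and $\varrho=\ell(\ell+r)/(\mu r)$.

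Let $u=(s-G)^{-1}S\one$. It is bounded, and $\vpi u=\ell/s$. Put $\xi_n=u(1,n)-u(0,n)$, $\eta_n=u(0,n+1)-u(1,n)$ and $\eta_{-1}=0$. Passing to these differences is the adjoint form of the triangular transformation in \cite{ZSMNG}. The equations for $u$ are
$$
s\,u(0,n)=\ell\xi_n-r\eta_{n-1},\qquad s\,u(1,n)=\mu-\mu\xi_n+\ell(\eta_n+\xi_{n+1}).
$$
With $\tilde s=s+\ell+r$, subtraction gives
$$
\tilde s\,\eta_n=\mu(\xi_n-1),\qquad (s+\ell+\mu)\xi_n=\mu+\ell(\eta_n+\xi_{n+1})+r\eta_{n-1},
$$
and hence
$$
\ell\tilde s\,\eta_{n+1}-\big[(s+\ell+\mu)\tilde s-\ell\mu\big]\eta_n+\mu r\,\eta_{n-1}=s\mu,\qquad n\ge0 .
$$
The characteristic polynomial of this recursion equals $\mu r$ at $0$ and $-s(\tilde s+\mu)$ at $1$. So it has one root $\beta\in(0,1)$ and one root greater than $1$. The bounded solution is $\eta_n=-\mu(1-\beta^{n+1})/(\tilde s+\mu)$. By (\ref{law}) and (\ref{palm}),
\begin{equation}\label{h}
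h(\ell,s)=\frac1s-\frac{1-\beta}{(s+\ell+\mu+r)(1-\varrho\beta)} .
\end{equation}

Let $\lambda^*$ be the positive root of $\lambda(\lambda+r)=\mu r$. Suppose that $h(\ell',\mu_2)\ne h(\ell'',\mu_2)$ for some $0<\ell'<\ell''<\lambda^*$. Fix $\ell_2$ so small that station 2 is light and that, by (\ref{EN}), the values of $\E N_2$ at $\ell'$ and $\ell''$ are strictly ordered in the same way. The mean value theorem and (\ref{mom}) then give an $\ell\in(\ell',\ell'')$ at which $\kappa$ is nonzero, with the sign of $h(\ell'',\mu_2)-h(\ell',\mu_2)$. We use this in two cases.

\smallskip
(A) \emph{Equal stations: $\mu_2=\mu$ and $r_2=r$.} By (\ref{h}), $1/\mu-h(\ell,\mu)$ tends to $1/(2\mu+2r)$ as $\ell\to0$, and to $1/(2\mu+r+\lambda^*)$ as $\ell\to\lambda^*$. The limits differ unless $\lambda^*=r$, that is, unless $\mu=2r$. In that case rescale time so that $\mu=2$ and $r=1$. The limits are then rational. At $\ell=1/2$, however, $\varrho=3/8$ and $7\beta^2-59\beta+8=0$, so $\beta$ and $h$ are irrational. Thus $h(\cdot,\mu)$ is never constant, and some source has $\kappa\ne0$.

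\smallskip
(B) \emph{A fast second server.} As $s\to\infty$ we have $\beta=O(s^{-2})$, so $h(\ell,s)=(\ell+\mu+r)s^{-2}+O(s^{-3})$. For any $\ell'<\ell''<\lambda^*$ and large $\mu_2$ we obtain a source with $\kappa>0$. Taking $\ell''$ and then $\ell_2$ small makes $\lambda_i(1/\mu_i+1/r_i)$, $i=1,2$, as small as we wish.

\subsection{Merging the streams}

Fix a source. Send each customer of stream $a$, with probability $\eps\theta_a$, through an acyclic system of delay stations to a last station. The other customers leave. The delay stations are light for small $\eps$.

From now on $\mu$ and $r$ are the rates of the last station, $\lambda^*$ is its critical arrival rate, and
$$
\sigma=\lambda^*+\mu+r,\qquad \bar\ell=\theta_1\ell_1+\theta_2\ell_2 .
$$
Give the last station an external input of rate $\gamma=\lambda^*-\eps\bar\ell$, so that its nominal rate is $\lambda^*$. Let $F$ consist of all other stations, and let $m$ and $A(t)$ be as in (\ref{void}) for the last one. It is enough to arrange that
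\begin{equation}\label{goal}
1-m>\mu/\sigma .
\end{equation}
Indeed, $\mu(1-\mu/\sigma)=\lambda^*$, so (\ref{goal}) says that $\mu m<\lambda^*$. By (\ref{void}), $m$ is continuous in $\gamma$. After a slight decrease of $\gamma$, the nominal rate $\lambda$ of the last station satisfies $\mu m<\lambda<\lambda^*$. Then (\ref{J}) holds, and the network is exponentially null ergodic by Lemma \ref{l1}.

To estimate $m$, replace the last station by a counter $K$ with reset rate $\sigma$. Then $\E_\eps(K-1)^+=\sigma\int_0^\infty e^{-\sigma t}\E(A(t)-1)^+dt$. We have $\Pb(A(t)=0)=1-\eps\bar\ell t+\E(A(t)-1)^+$. With $s=\sigma-\eps\bar\ell\le\sigma$, formula (\ref{void}) gives
$$
\frac{1-m}{\mu}\ge\frac1s-\frac{\eps\bar\ell}{s^2}+\frac{\E_\eps(K-1)^+}{\sigma}
=\frac1\sigma\Big[1-\frac{\eps^2\bar\ell^{\,2}}{s^2}+\E_\eps(K-1)^+\Big].
$$
So (\ref{goal}) holds for small $\eps$ if $\lim\eps^{-2}\E_\eps(K-1)^+>\bar\ell^{\,2}/\sigma^2$.

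Apply Lemma \ref{l2} with $f=(K-1)^+$. Let $\Gamma\ge0$ be the gap between the times at which the two customers of that lemma reach the counter, and put $\tilde w_{ab}(t)=\E e^{-\sigma\Gamma}$. Then $\chi_{ab}=\tilde w_{ab}/\sigma$, and our requirement becomes
\begin{equation}\label{goal2}
\sum_{a,b}\theta_a\theta_b\int_0^\infty\big(\ell_a\ell_b+c_{ab}(t)\big)\tilde w_{ab}(t)\,dt>\bar\ell^{\,2}/\sigma .
\end{equation}
Let $\tau_a$ be the delay of a lone customer of stream $a$, and let $\tau_b'$ be an independent copy of $\tau_b$. If the two customers did not interfere, $\tilde w_{ab}$ would equal
$$
w_{ab}(t)=\E\exp\big(-\sigma|t+\tau_b'-\tau_a|\big).
$$
We have $w_{ab}(-t)=w_{ba}(t)$ and $\int_{\mathbb R}w_{ab}\,dt=2/\sigma$. So with $w$ in place of $\tilde w$, the left side of (\ref{goal2}) is $\bar\ell^{\,2}/\sigma+\mathcal E$, where
\begin{equation}\label{exc}
\mathcal E=\frac12\sum_{a,b}\theta_a\theta_b\int_{\mathbb R}c_{ab}(t)w_{ab}(t)\,dt .
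\end{equation}
The functions $c_{ab}$ are bounded. It therefore remains to choose delays with $\mathcal E>0$, and to realize them so that $\tilde w_{ab}-w_{ab}$ is arbitrarily small in $L^1(0,\infty)$. We do this in two ways.

\smallskip
\emph{Identical stations.} Take a source from case (A), with the same rates $\mu,r$ as the last station, and put $\theta_1=\theta_2=1$. A customer of stream $a$ chooses uniformly one of $n$ parallel lines reserved for that stream. Each of these lines consists of $L_a$ stations with rates $\mu,r$, where
$$
L_1=k^2+\iota k,\qquad L_2=k^2,\qquad \iota=\mathrm{sign}\,\kappa,\qquad k\ge2 .
$$
Then $\tau_a$ has an Erlang distribution, and
$$
w_{ab}(t)=\frac1\pi\int_{\mathbb R}\frac{\sigma e^{\ii\omega t}}{\sigma^2+\omega^2}
\Big(1+\frac{\ii\omega}{\mu}\Big)^{-L_a}\Big(1-\frac{\ii\omega}{\mu}\Big)^{-L_b}d\omega .
$$
Substitute $\omega=\mu v/k$. The product of the last two factors has modulus at most $(1+v^2/k^2)^{-k^2/2}\le(1+v^2/4)^{-2}$. Hence $\sup_t|w_{ab}''(t)|=O(k^{-3})$, and by dominated convergence
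$$
k^2w_{12}'(0)\to\frac{\mu^2}{\pi\sigma}\int_{\mathbb R}\ii v\,e^{-v^2-\ii\iota v}dv
=\iota\,\frac{\mu^2e^{-1/4}}{2\sigma\sqrt\pi}\qquad(k\to\infty).
$$
Expand $w_{ab}$ at zero in (\ref{exc}). By (\ref{mom}) and the evenness of $c_{11}$ and $c_{22}$,
$$
\mathcal E=\kappa\,w_{12}'(0)+O(k^{-3}).
$$
This is positive for large $k$. Fix such a $k$.

Two customers can interfere only if they choose the same line, which has probability at most $1/n$. Even then $\Gamma\ge(t-\tau_a)^+$, where $\tau_a$ is the delay that the first customer would have alone. The function $\E e^{-\sigma(t-\tau_a)^+}$ is integrable on $(0,\infty)$. So $\tilde w_{ab}-w_{ab}=O(1/n)$ in $L^1$, and (\ref{goal2}) holds for large $n$.

\smallskip
\emph{Four stations.} Take a source from case (B). All rates of the finished network may be multiplied by a common factor. So only the ratio $\mu/r$ is prescribed, and we are free to take $\sigma$ small. Put $\theta_1=1$ and $\theta_2=\theta$. Stream 1 passes through a single station 3, with $\mu_3=\sigma$. Stream 2 goes directly to the last station, numbered 4. Thus $\tau_1$ is exponential with rate $\sigma$, and $\tau_2=0$. With $v=\sigma t$,
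$$
w_{11}=\tfrac12(1+|v|)e^{-|v|},\qquad
w_{12}=\big(\tfrac12+v^+\big)e^{-|v|},\qquad
w_{22}=e^{-|v|}.
$$
Uniformly in $v\in\mathbb R$ we have $w_{11}=\frac12+O(v^2)$, $w_{12}=\frac12+\frac v2+O(v^2)$ and $|w_{22}-1|\le|v|$. So (\ref{mom}) gives
$$
\mathcal E\ge\frac\sigma2\Big(\theta\kappa-\theta^2\int_{\mathbb R}|t\,c_{22}(t)|\,dt\Big)-C\sigma^2 .
$$
Since $\kappa>0$, this is positive if first $\theta$ and then $\sigma$ is chosen small.

Interference occurs only when $a=b=1$ and the second customer finds the first in service, which has probability $e^{-\sigma t}$. Without interference, the gap on this event would be exponential with rate $\sigma$. The actual gap is such a variable plus an independent retrial time. Hence
$$
|\tilde w_{11}(t)-w_{11}(t)|=\frac{\sigma e^{-\sigma t}}{2(r_3+\sigma)},
$$
and (\ref{goal2}) holds for large $r_3$. This completes the proof of the main result.

\begin{theorem}\label{t1}
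Let $\mu,r>0$. Each of the following two classes contains a network that satisfies (\ref{J}) and is exponentially null ergodic, hence transient.

{\rm(a)} Acyclic networks in which every station has service rate $\mu$ and retrial rate $r$.

{\rm(b)} For any given $\delta>0$, networks of four stations with arcs $1\to2\to4$ and $1\to3\to4$, with $\mu_4=\mu$ and $r_4=r$, and with $\lambda_i(1/\mu_i+1/r_i)<\delta$ for $i=1,2,3$.
\end{theorem}

\section{Exponential ergodicity}

\subsection{Short routes}

We show that the route length in Theorem \ref{t1}(b) cannot be reduced. Consider one station satisfying (\ref{one}), and let $B(t)$ count its departures in $[0,t]$. Order the states as in \cite{ZSMNG}:
$$
(0,0)\prec(1,0)\prec(0,1)\prec(1,1)\prec(0,2)\prec\cdots
$$
The arrival, service and retrial maps preserve this order too, and $Q$ is nondecreasing along it. Run two copies from $(1,n)$ and $(0,n+1)$ with the same clocks. They start with equally many customers and receive the same arrivals, and the second never holds fewer customers. So the second has no more departures than the first.

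For $0\le z\le1$, the function $f_t(x)=\E_xz^{B(t)}$ thus satisfies $f_t(0,n+1)\ge f_t(1,n)$. It solves $\partial_tf_t=(G-(1-z)S)f_t$. By (\ref{palm}),
\begin{equation}\label{ode}
\frac{d}{dt}\vpi f_t=-(1-z)\,\vpi Sf_t\le-(1-z)\lambda\,\vpi f_t .
\end{equation}
Hence $\E z^{B(t)}\le e^{-\lambda(1-z)t}$ in the stationary regime.

Now let (\ref{J}) hold and let all routes have length at most two, that is, $P^2=0$. Let $F$ be the set of stations that receive no routed customers. They are independent copies of $\Sigma$, exponentially ergodic by \cite{ZSMNG}. A station $i\notin F$ receives routed customers only from $F$, and
$$
\Pb(A_i(t)=0)=\prod_{j\in F}\E(1-p_{ji})^{B_j(t)}\le e^{-(\lambda_i-\gamma_i)t}.
$$
By (\ref{void}) and (\ref{J}), $\mu_im_i\ge\mu_i(\lambda_i+r_i)/(\lambda_i+\mu_i+r_i)>\lambda_i$. So Lemma \ref{l1} gives exponential ergodicity.

For two stations in series we can evaluate (\ref{void}). Take $z=0$ in the equality in (\ref{ode}), for station 1. By (\ref{law}) and (\ref{palm}), $-\frac{d}{dt}\Pb(B(t)=0)$ is $\lambda$ times the tail of a distribution with Laplace transform
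$$
\varphi(s)=\frac{\mu_1}{\mu_1+s}\Big[\frac{(1-\varrho)\lambda}{\lambda+s}+\frac{\varrho(\lambda+r_1)}{\lambda+r_1+s}\Big]
=\frac{\lambda}{\lambda+s}\Big[1-\frac{s^2}{(\mu_1+s)(\lambda+r_1+s)}\Big].
$$
Therefore
$$
\int_0^\infty e^{-st}\,\Pb(B(t)=0)\,dt=\frac1s-\frac{\lambda(1-\varphi(s))}{s^2}
=\frac1{\lambda+s}\Big[1-\frac{\lambda^2}{(\mu_1+s)(\lambda+r_1+s)}\Big].
$$
With $s=\mu_2+r_2$, the condition $\mu_2m_2>\lambda$ becomes inequality (\ref{tandem}) below.

\begin{theorem}\label{t2}
{\rm(a)} If no route has more than two stations, then (\ref{J}) implies exponential ergodicity.

{\rm(b)} Let Poisson customers of rate $\lambda$ visit station 1, then station 2, and leave, with no other input. Let $\mu_1r_1>\lambda(\lambda+r_1)$. The network is exponentially ergodic if
\begin{equation}\label{tandem}
\mu_2r_2+\frac{\lambda^2\mu_2^2}{(\mu_1+\mu_2+r_2)(\lambda+r_1+\mu_2+r_2)}>\lambda(\lambda+r_2),
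\end{equation}
and null ergodic otherwise.
\end{theorem}

\subsection{Symmetric networks}

From now on routing may contain cycles, and $F$ is empty. The chain $Y$ then lives on $\{0,1\}^d$ and is a system of coalescing random walks with immigration. Site $i$ is filled at rate $b_i=\gamma_i+r_i$. A particle at $i$ disappears at rate $\mu_ip_{i0}$, and jumps to $j$ at rate $\mu_ip_{ij}$, merging with any particle there.

Let $m_{ij}$ be the stationary probability that $i$ and $j$ are both occupied. The balance equation at site $i$ is $\mu_im_i=b_i(1-m_i)+\sum_j\mu_jp_{ji}(m_j-m_{ij})$, so
\begin{equation}\label{bal}
\Delta_i=\gamma_im_i+\sum_j\mu_jp_{ji}m_{ij}-r_i(1-m_i).
\end{equation}
We need the inequality $m_{ij}\le m_im_j$ for $i\ne j$. Negative correlation of coalescing walks is known from Arratia \cite{Ar81}. We give a short proof for the present setting.

For a set $A$ of sites, let $v(A)$ be the stationary probability that $A$ is vacant, and put $b(A)=\sum_{i\in A}b_i$. Let $A^{kl}=A\cup\{k\}$ if $l\in A$, and $A^{kl}=A\setminus\{k\}$ otherwise (including $l=0$). The set $A$ is vacant after a ring of the clock $(k,l)$ exactly when $A^{kl}$ was vacant before. So, with $\nabla_{kl}v(A)=v(A^{kl})-v(A)$,
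\begin{equation}\label{dual}
b(A)v(A)=\sum_{k,l}\mu_kp_{kl}\nabla_{kl}v(A).
\end{equation}
For disjoint $A,B$ put $\psi(A,B)=v(A\cup B)-v(A)v(B)$. The sets $A^{kl}$ and $B^{kl}$ are disjoint, with union $(A\cup B)^{kl}$. Thus (\ref{dual}) gives
$$
b(A\cup B)\psi(A,B)=\sum_{k,l}\mu_kp_{kl}\big[\psi(A^{kl},B^{kl})-\psi(A,B)+\nabla_{kl}v(A)\,\nabla_{kl}v(B)\big].
$$
The two sets cannot both gain $k$ or both lose it, and $v$ is monotone. So each product on the right is nonpositive. At a pair that maximizes $\psi$, the whole right side is then nonpositive. Either $b(A\cup B)>0$, or both sets are empty and $\psi=0$. Hence $\psi\le0$ everywhere, and singletons give $m_{ij}\le m_im_j$. By (\ref{bal}),
\begin{equation}\label{neg}
\Delta_i\le a_im_i-r_i(1-m_i).
\end{equation}
Note that (\ref{J}) says precisely that the right side is negative at $a_i=\lambda_i$, $m_i=\lambda_i/\mu_i$.

Call the network \emph{symmetric} if any station can be mapped to any other by a permutation preserving $(\gamma_i)$, $(\mu_i)$, $(r_i)$ and $P$. We may then drop the indices. All row and column sums of $P$ equal some $p<1$, so $\lambda=\gamma/(1-p)$ and $\Delta=(1-p)(\lambda-\mu m)$. The cases of Lemma \ref{l1} are again complementary. Suppose that (\ref{J}) holds and $\Delta\ge0$. Then $m\le\lambda/\mu$ and $a=\gamma+p\mu m\le\lambda$, so (\ref{neg}) gives $\Delta<0$, a contradiction.

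\begin{theorem}\label{t3}
A symmetric network is exponentially ergodic if $\lambda<\mu m$ and null ergodic otherwise, where $m$ is the stationary density of the finite coalescing system $Y$. Condition (\ref{J}) implies $\lambda<\mu m$.
\end{theorem}

\subsection{Slower orbits}

Finally, take any network satisfying (\ref{J}). Put $\tilde\lambda_j=\sum_i(\gamma_i+\delta)g_{ij}$, with $\delta>0$ so small that
\begin{equation}\label{slack}
\tilde\lambda_i^2/\mu_i-r_i(1-\tilde\lambda_i/\mu_i)<-\delta\qquad\mbox{for all } i.
\end{equation}
Let the vector $r'$ of retrial rates range over the box $\prod_i[0,r_i]$. The empty state of $Y$ can always be reached, so the stationary distribution of $Y$ is unique and continuous in $r'$. By Brouwer's theorem, the map
$$
r_i'\mapsto\min\big\{r_i,\ \max\{0,\ r_i'+\Delta_i(r')+\delta\}\big\},\qquad i=1,\dots,d,
$$
has a fixed point $r'$.

If $r_i'=0$, then $\Delta_i\ge0$ by (\ref{bal}), which is impossible at a fixed point. So all $r_i'$ are positive. It follows that $\Delta_i\ge-\delta$ for every $i$, with equality unless $r_i'=r_i$. By (\ref{Delta}), these inequalities read $\mu_im_i-\sum_j\mu_jm_jp_{ji}\le\gamma_i+\delta$. Since $g_{ij}\ge0$, they give $\mu_im_i\le\tilde\lambda_i$, and then $a_i\le\tilde\lambda_i$. If $r_i'=r_i$, then (\ref{neg}) and (\ref{slack}) give $\Delta_i<-\delta$, a contradiction. Thus $0<r_i'<r_i$ and $\Delta_i=-\delta$ for all $i$, and Lemma \ref{l1} applies.

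\begin{theorem}\label{t4}
For every network satisfying (\ref{J}) there are numbers $r_i'\in(0,r_i)$ such that the network with retrial rates $r_i'$, and all other parameters unchanged, is exponentially ergodic.
\end{theorem}

\begin{remark}
Ergodicity is not monotone in the retrial or service rates. By Theorem \ref{t4}, the transient networks of Theorem \ref{t1} become ergodic when their orbits are suitably slowed. In the tandem, if (\ref{tandem}) holds but $\mu_2r_2<\lambda(\lambda+r_2)$, a large increase of either $\mu_1$ or $r_1$ destroys ergodicity.
\end{remark}

\begin{remark}
Condition (\ref{J}) can be arbitrarily far from necessary. Take a symmetric network of two stations with $p_{12}=p_{21}=p$, and let $p\to1$ with $\lambda,\mu,r$ fixed. Equations (\ref{dual}) give $v(\{1,2\})\to0$ and $m\to(\mu+r)/(2\mu+r)>1/2$. So for every $r>0$ the nominal rate $\lambda=\mu/2$ is sustained when $p$ is close to $1$, whereas (\ref{J}) requires $\lambda<\sqrt{\mu r}$.
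\end{remark}

\begin{remark}
The examples of Theorem \ref{t1} come from successive choices of small and large parameters, and their last station is close to critical. We have not determined by how much (\ref{J}) must be strengthened to be sufficient in all networks, nor whether it is sufficient for three or more stations in series. Unlike \cite{ZSMNG}, we do not give explicit values for the exponential rates.
\end{remark}

\end{document}
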